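# The Depth–Cost Trade-off for Deep Gaussian Process Posteriors Approximating Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network is expensive to represent under a single Gaussian process prior. We ask whether a deep Gaussian process (DGP), which can learn features, removes this expense. The target is a random one-hidden-layer ReLU network of width $d^\beta$ with Gaussian inputs in $\mathbb R^d$. Each DGP layer has arbitrary width and one mean-square differentiable kernel, from a class containing the squared-exponential, Matérn-3/2, Matérn-5/2 and arc-cosine kernels. Kernels, hyperparameters and posterior may all be chosen after seeing the target. A budget bounds the KL divergence and the hyperparameter norms. For every fixed depth $L\ge3$, the least budget at which posterior draws have error $d^{-a}$ is $\exp(d^{\Theta(1/L)})$ with high probability. A polynomial budget requires depth $\Omega(\log d/\log\log d)$, and depth $O(\log d)$ suffices with ordinary inducing points. In Gaussian regression with polynomially bounded data, hyperparameters and noise precision, even the exact posterior at fixed depth therefore needs more than polynomially many observations. The lower bound comes from a random restriction argument that makes the DGP nearly constant along a smooth curve.

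## 1 Introduction

Deep Gaussian processes were introduced to combine learned representations with Bayesian uncertainty (Damianou & Lawrence, 2013). Their sparse variational layers resemble neural-network layers, and suitable inducing variables make the resemblance exact at the level of means (Dutordoir et al., 2021). This suggests that a DGP should be able to do the work of a network of comparable depth.

Anonymous (2026) showed that one GP layer cannot. If the prior is fixed before a random network is drawn, representing that network exactly has infinite or superpolynomial cost. Their argument does not extend to two layers, since the first layer can learn a direction and the second can apply the activation. It leaves open the question behind the correspondence: how many GP layers does one layer of neurons cost?

For standard kernels and inverse-polynomial accuracy, the answer is about $\log d$. A GP layer with budget $B$ can resolve fine detail in only about $\log B$ directions at a time, whereas a wide ReLU layer has kinks in every direction. We prove the following for Gaussian inputs and the kernels of Section 2.

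- **Bounded depth gives only logarithmic accuracy.** With $J$ kernels per layer, every depth-$L$ posterior of budget $B$ has error at least $(CJL^2\log B)^{-CL}$ on a typical network, provided its dimension and width are large enough (Theorem 1). No variational family is assumed.
- **The dependence on depth is tight up to constants in the exponent.** With one kernel per layer, polynomial network width and inverse-polynomial accuracy, the least budget at fixed depth $L\ge 3$ is $\exp(d^{\Theta(1/L)})$. Polynomial cost begins between depths of order $\log d/\log\log d$ and $\log d$ (Theorem 2 and Corollary 3).
- **The cost is paid in observations.** Under bounds on the data and hyperparameters, the obstruction applies to exact and variational posteriors alike (Theorem 4). At logarithmic depth, an ELBO maximiser with a conservative noise variance learns from polynomially many observations (Proposition 5).

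## 2 Background and Related Work

### 2.1 Deep GP Priors

We consider kernels of the form

$$\kappa(z,z')=\alpha(z)\alpha(z')\int k_s\big(e(z),e(z')\big)\,\mu(ds),\tag{1}$$

where $\mu$ is a probability measure on frequencies $s\ge0$ with finite second moment. There are two types.

- *Radial:* $\alpha=1$, $e(z)=z$ and $k_s(y,y')=\exp(-s^2|y-y'|^2/2)$. Examples are the squared-exponential and rational quadratic kernels, and Matérn kernels of smoothness greater than one.
- *Zonal:* $\alpha(z)=\sqrt{1+z\cdot z}$, $e(z)=(1,z)/\alpha(z)$ and $k_s(y,y')=(y\cdot y')^{s^2}$, with $s^2$ an integer. An example is the arc-cosine kernel with a bias coordinate used by Dutordoir et al. (2021).

A DGP of depth $L$ with $J$ kernels per layer is a scalar-valued composition $F=f_L\circ\cdots\circ f_1$ on $\mathbb R^d$, where

$$f_\ell(z)=W_\ell z+b_\ell+\sum_{i=1}^J V_{\ell i}\,\zeta_{\ell i}(A_{\ell i}z).\tag{2}$$

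Under the prior $\Pi$, the $\zeta_{\ell i}$ are independent, and each is a vector of i.i.d. centred GPs with a kernel (1). All widths are arbitrary finite numbers. The case $J=1$ already allows automatic relevance determination, mixing of outputs, and the linear mean functions of Salimbeni & Deisenroth (2017).

### 2.2 Posteriors, Budgets and Targets

A *posterior* is any joint law $q$ of the processes $\zeta_{\ell i}$. We say that $(\Pi,q)$ has *budget* $B\ge d$ if

$$\mathrm{KL}(q\,\|\,\Pi),\quad \|W_\ell\|,\quad |b_\ell|,\quad \|A_{\ell i}\|,\quad \|V_{\ell i}\|_F,\quad \int s^2\,d\mu_{\ell i}\tag{3}$$

are all at most $B$. Here $\|\cdot\|$ is the operator norm. For a sparse variational posterior, the first quantity is the KL term of the ELBO. Charging for the size of the prior as well follows the combined budget of Anonymous (2026).

Let $d\ge2$ and $\nu=\mathcal N(0,I_d)$. The target is their random network with ReLU activation:

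$$g(x)=\frac1{\sqrt m}\sum_{n=1}^m a_n\,(w_n\cdot x+\beta_n)_+,\qquad w_n\sim\mathcal N(0,I_d/d),\quad a_n,\beta_n\sim\mathcal N(0,1),\tag{4}$$

with all parameters independent. We measure accuracy by

$$\mathrm{Err}(q)=\mathbb E_q\|F-g\|^2_{L^2(\nu)}.$$

This is squared bias plus predictive variance, the combination that appears in the Gaussian ELBO.

### 2.3 Earlier Bounds

Lower bounds for one kernel or GP layer are well developed. Ghorbani et al. (2021) limit rotationally invariant kernel methods to low-degree polynomials at polynomial sample size. Giordano et al. (2022) show that centred GP priors are polynomially suboptimal on generalised additive functions. The closest result to ours is Proposition 7 of Anonymous (2026), on the RKHS cost of random networks under a fixed trace-class prior. These arguments rely on a feature space chosen independently of the target.

For DGPs, Finocchio & Schmidt-Hieber (2023) and Castillo & Randrianarisoa (2024) obtain near-minimax rates for compositions of functions of few variables. Pleiss & Cunningham (2021) show that large width can reduce a DGP to a GP. Our lower bound holds at every width and permits learned hyperparameters. We know of no earlier superpolynomial lower bound of this kind for DGP posteriors.

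Some restriction on kernels is unavoidable once $L\ge2$. An affine layer followed by a GP with kernel $\sum_n(z_n)_+(z_n')_+$ is itself a ReLU network.

The plan of removing one layer per random restriction comes from circuit complexity (Håstad, 1986). Lemma 8 is a normed-space version of the slow growth of derivatives proved by Kane (2013) and Kelley & Meka (2021). Their restrictions shrink the domain around a random point. Ours also pass to curved submanifolds, which is needed because a layer may have exponentially large derivatives.

## 3 A Cost Obstruction at Bounded Depth

**Theorem 1 (Depth obstruction).** *There is an absolute constant $C$ with the following property. Let $L,J\ge1$ and $B\ge d$, and put $K=\lceil CJL^2\log B\rceil$. Suppose that $d\ge K$ and $m\ge K^{CL}$. With probability at least $1-K^{-L}$ over the network (4), every DGP (2) of depth $L$ with $J$ kernels per layer, and every posterior with budget $B$, satisfy*

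$$\Pr_{F\sim q,\;x\sim\nu}\big\{|F(x)-g(x)|>K^{-CL}\big\}\ge\frac1{10}.$$

*In particular, $\mathrm{Err}(q)\ge K^{-2CL}/10$.*

The event depends only on $g$. Widths, kernels, hyperparameters and inducing variables may therefore be chosen with full knowledge of the target.

To see the mechanism, consider the input to one GP on a small random patch, and take a length scale proportional to the $R$-th singular value of its Jacobian, where $R\asymp\log B$. At that scale the patch is spread over $e^{\Omega(R)}$ nearly independent locations. The posterior cannot afford to control them, so all higher frequencies act as independent noise. Freezing the $R$ fastest directions leaves a submanifold on which all lower frequencies are analytic with controlled growth. Repeating this through the layers gives a smooth curve, of length $K^{-O(L)}$, on which the output is nearly constant. A random ReLU network is too rough to be nearly constant on any such curve. Appendices A–D give the proof.

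## 4 A Matching Sparse Variational Construction

The upper bound uses a prior with zero means and isotropic squared-exponential kernels. It also uses the standard variational family, with independent layers and Gaussian laws for the values at finitely many inducing points.

**Theorem 2 (Inducing-point construction).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$, $D=\max\{C,d,m,1/\varepsilon\}$ and $3\le L\le\log D$. Put*

$$\Delta=C(\varepsilon^{-1}\log D)^{C/L}.$$

*There is a centred squared-exponential DGP prior of depth $L$, with $J=1$, hidden width $2m$ and all hyperparameter sizes in (3) at most one, which does not depend on $g$. With probability at least $1-\varepsilon^2$ over $g$, it has a sparse variational posterior $q_*$, with at most $d+4m\Delta$ inducing points per layer, such that*

$$\mathrm{Err}(q_*)\le\varepsilon^2,\qquad \mathrm{KL}(q_*\|\Pi)\le D^{C\Delta}.$$

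**Corollary 3 (Depth–cost trade-off).** *Fix $a,\beta>0$ and let $m=\lceil d^\beta\rceil$. Let $B_L(g)$ be the infimum of budgets at which some depth-$L$ model with $J=1$ has $\mathrm{Err}(q)\le d^{-2a}$. There are $c,C>0$, depending only on $a,\beta$, such that with probability tending to one as $d\to\infty$,*

$$\frac{c\,d^{c/L}}{L^2}\le\log B_L(g)\le C\,d^{C/L}\log d\qquad\text{for all }3\le L\le\log d.$$

*The lower bound also holds for $L=1,2$. Hence $B_L(g)$ is superpolynomial for $L\le c\log d/(4\log\log d)$ and polynomial for $L=\lfloor\log d\rfloor$.*

Both results are proved in Appendix E.

## 5 Consequences for Gaussian Regression

For observations $(x_i,y_i)_{i\le N}$ and likelihood variance $\sigma^2$, the ELBO is

$$\mathcal L(q)=-\frac N2\log(2\pi\sigma^2)-\frac1{2\sigma^2}\sum_{i=1}^N\mathbb E_q(y_i-F(x_i))^2-\mathrm{KL}(q\|\Pi).$$

### 5.1 Bounded Depth

The condition $\mathcal L(q)\ge\mathcal L(\Pi)$ holds for the exact posterior. It also holds for an ELBO maximiser over any family containing the prior, including the sparse variational family.

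**Theorem 4 (Sample-size obstruction).** *Let $H\ge d$ and $K=\lceil12CJL^3\log H\rceil$, with $C$ from Theorem 1. Suppose $d\ge K$ and $m\ge K^{CL}$. With probability at least $1-K^{-L}$ over $g$,*

$$\mathcal L(q)\ge\mathcal L(\Pi)\quad\Longrightarrow\quad\mathrm{Err}(q)\ge K^{-2CL}/10.$$

*This holds simultaneously for all datasets and all depth-$L$ models with $J$ kernels per layer in which $N$, $|x_i|$, $|y_i|$, $1/\sigma$ and the hyperparameter sizes in (3) are at most $H$.*

For fixed $L,J$ and $m=\lceil d^\beta\rceil$, error $d^{-a}$ is thus unattainable while $H\le\exp(d^{c/L})$, for some $c=c(a,\beta)>0$ and all large $d$.

### 5.2 Logarithmic Depth

**Proposition 5 (Polynomial sample size).** *Take the prior and variational family of Theorem 2 with $L=\lfloor\log D\rfloor$, and let $g$ satisfy its conclusion. Let $y_i=g(x_i)+\xi_i$, with independent $x_i\sim\nu$ and $\xi_i\sim\mathcal N(0,1)$. Set $\sigma^2=2$. If $\hat q$ maximises the ELBO to within one over inducing locations and variational parameters, then, for an absolute constant $C$,*

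$$\mathbb E\,\mathbb E_{\hat q}\int\min\{(F-g)^2,1\}\,d\nu\le C\Big(\varepsilon^2+\frac{D^C}{N}\Big).$$

Appendix F proves both statements.

## 6 Conclusion

A DGP with one standard kernel per layer needs nearly logarithmic depth to match one wide layer of random ReLU neurons, at inverse-polynomial accuracy and polynomial cost. The obstruction belongs to the prior, so better inducing variables or better inference cannot remove it. Logarithmic depth does.

The results have limits. The lower bound concerns posterior draws and does not exclude an accurate predictive mean with a large variance. It does not cover Matérn smoothness at most one, or a separate kernel for every neuron. Proposition 5 assumes that the ELBO has been maximised. Our constants are large, so the conclusions are asymptotic, and a factor $\log\log d$ remains in the depth threshold.

## References

P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 2020.

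Anonymous. The RKHS cost of neural activations for sparse variational Gaussian processes. Submission to ICLR 2027, 2026.

I. Castillo and T. Randrianarisoa. Deep horseshoe Gaussian processes. arXiv:2403.01737, 2024.

W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 2015.

A. Damianou and N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.

V. Dutordoir, J. Hensman, M. van der Wilk, C. H. Ek, Z. Ghahramani and N. Durrande. Deep neural networks as point estimates for deep Gaussian processes. *NeurIPS*, 2021.

G. Finocchio and J. Schmidt-Hieber. Posterior contraction for deep Gaussian process priors. *JMLR*, 2023.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

M. Giordano, K. Ray and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*, 2022.

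J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

N. Higham. *Functions of Matrices*. SIAM, 2008.

D. Kane. The correct exponent for the Gotsman–Linial conjecture. *CCC*, 2013.

Z. Kelley and R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134, 2021.

G. Pleiss and J. Cunningham. The limitations of large width in neural networks: a deep Gaussian process perspective. *NeurIPS*, 2021.

H. Salimbeni and M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. *NeurIPS*, 2017.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Gaussian Preliminaries

Throughout Appendices A–D, $K$ exceeds a sufficiently large absolute constant and $B\ge K$. Constants $c,C$ and those in $O(\cdot)$ are absolute. We write $\mathbb B^j$ for the real unit ball and $\mathbb D^j_a$ for the open Euclidean ball of radius $a$ in $\mathbb C^j$. The dot product is bilinear. All holomorphic maps below are real at real points.

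### A.1 Frequency Decomposition

Write a process with kernel (1) as $\zeta(z)=\alpha(z)\tilde\zeta(e(z))$. Decompose $\tilde\zeta$ into independent *bands* by restricting $\mu$ to $\{0\}$ and to the intervals $(2^{n-1},2^n]$, $n\in\mathbb Z$. Extend $q$ to the bands by keeping the density $dq/d\Pi$. This preserves the KL divergence.

We use three facts about one coordinate of $\zeta$ under the prior. First, if $\int s^2d\mu\le B$, then

$$\mathbb E|\zeta(z)-\zeta(z')|^2\le B|z-z'|^2.\tag{5}$$

In the radial case, use $1-e^{-u}\le u$. In the zonal case, use $1-u^n\le n(1-u)$ on $[-1,1]$ and the identity $(\alpha-\alpha')^2+2\alpha\alpha'(1-e\cdot e')=|z-z'|^2$.

Second, for real $y,y'$ in the range of $e$,

$$|k_s(y,y')|\le\max_\pm\exp(-s^2|y\pm y'|^2/2).\tag{6}$$

For unit vectors, this follows from $|y\cdot y'|=1-\min_\pm|y\pm y'|^2/2$.

Third, the part $\tilde\zeta^{\le\omega}$ with frequencies at most $\omega$ is almost surely entire, and

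$$\mathbb E|\tilde\zeta^{\le\omega}(y)|^2=\int_{[0,\omega]}k_s(y,\bar y)\,\mu(ds)\le\exp(2\omega^2|\operatorname{Im}y|^2).\tag{7}$$

Here $y$ is any complex vector in the radial case. In the zonal case we require $y\cdot y=1$, so that $|y|^2=1+2|\operatorname{Im}y|^2$. To obtain the extension, expand the process in a real orthonormal basis of its RKHS. The basis functions are entire, and their squared moduli sum to the locally bounded integral in (7). The series converges almost surely in $L^2$ on complex balls, and hence locally uniformly.

### A.2 Two Consequences of a KL Bound

We use the Donsker–Varadhan inequality $\mathbb E_qX\le\mathrm{KL}(q\|\Pi)+\log\mathbb E_\Pi e^X$.

**Lemma 6 (Gaussian size).** *Suppose $Y$ is a centred Gaussian element of a Hilbert space under $\Pi$, with $\mathbb E_\Pi|Y|^2\le\tau$. If $\mathrm{KL}(q\|\Pi)=H$, then $\mathbb E_q|Y|^2\le4\tau(H+1)$.*

*Proof.* Diagonalising the covariance gives $\mathbb E_\Pi\exp(|Y|^2/4\tau)\le\sqrt2$. Apply Donsker–Varadhan. □

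**Lemma 7 (Replacement by noise).** *Under $\Pi$, let $Y$ be a vector of i.i.d. centred unit-variance GPs with correlation $\varrho$. Let $\mathrm{KL}(q\|\Pi)=H$. Let $t,t'$ be i.i.d. indices independent of $Y$, and let $\xi$ be an independent standard Gaussian vector. For every measurable $\Phi$ with values in $[0,1]$,*

$$\mathbb E_q\Phi(t,Y(t))\le\mathbb E\Phi(t,\xi)+\sqrt H\,\big(\mathbb E\varrho(t,t')^2\big)^{1/4}.$$

*Proof.* We use Theorem 1(i) of Chen et al. (2015). If $(X_1,\dots,X_n)$ is centred Gaussian with covariance $\Sigma\otimes I$, where $\Sigma_{ii}=1$, and if $p=\|\Sigma\|$, then

$$\mathbb E\prod_i h_i(X_i)\le\prod_i\big(\mathbb Eh_i(X_i)^p\big)^{1/p}$$

for nonnegative measurable $h_i$.

Fix indices $t_1,\dots,t_n$, let $\Sigma$ be their correlation matrix, and put $S=\sum_i[\Phi(t_i,Y(t_i))-\mathbb E_\xi\Phi(t_i,\xi)]$. The inequality above and Hoeffding's lemma give $\log\mathbb E_\Pi e^{\lambda S}\le np\lambda^2/8$. Donsker–Varadhan, optimised over $\lambda>0$, gives $\mathbb E_qS/n\le\sqrt{Hp/(2n)}$.

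Now average over i.i.d. indices. Since $\mathbb E(p/n)^2\le\mathbb E\|\Sigma\|_F^2/n^2\le1/n+\mathbb E\varrho^2$, Jensen's inequality and $n\to\infty$ finish the proof. □

We will apply these lemmas conditionally. We first condition on earlier layers and on auxiliary randomness independent of the DGP, and then possibly on a set of bands determined by this information. The remaining bands retain their prior law under $\Pi$. By the chain rule, their conditional KL divergence $H$ satisfies $\mathbb EH\le B$. Thus Lemma 7 holds on average with $\sqrt B$ in place of $\sqrt H$, and Lemma 6 gives

$$\Pr_q\{|Y|^2>B^4\tau\}\le B^{-2},\tag{8}$$

where $\tau$ may depend on the conditioning.

## B Random Restrictions of Polynomial Maps

### Proof overview

Lemma 8 shows that a polynomial changes by a small relative amount near most points. We apply it to the minors of a Jacobian. Lemma 9 then shows that the image of a small ball is widely spread, at a scale set by a singular value. Lemma 10 constructs submanifolds on which the map varies little. No bound on the polynomial's coefficients is needed.

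Set $r=K^{-25}$, and let $j\le K$.

### B.1 Slow Variation

**Lemma 8 (Slow variation).** *Let $X$ be a polynomial of degree at most $K^2$ on $\mathbb R^j$, with values in a finite-dimensional real normed space. For all $c\in\mathbb B^j$ outside a set of relative measure $4K^{-4}$,*

$$|\lambda X(c+v)-\lambda X(c)|\le K^{-7}\|X(c)\|$$

*for every real linear functional $\lambda$ of norm at most one and every complex $v$ with $|v|\le K^{-24}$.*

*Proof.* First take one variable, and put $\Delta=K^2$. The values of $X$ span a space of dimension at most $\Delta+1$. In an Auerbach basis, its coordinates $p_i$ satisfy $\max_i|p_i|\le\|X\|$ and $\|X'\|\le\sum_i|p_i'|$. At distance at least $\delta$ from all roots of the non-zero $p_i$, we have $|p_i'|\le(\Delta/\delta)|p_i|$. Choose $T=K^{16}$ and $\delta=\Delta(\Delta+1)/T$. Then $\|X'\|\le T\|X\|$ outside a set of length at most $8K^8/T$.

In $j$ variables, apply this on coordinate lines to the tuple of all $n$-th partial derivatives, with the maximum of their norms. Call that maximum $N_n$. We have

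$$\operatorname{vol}\mathbb B^{j-1}/\operatorname{vol}\mathbb B^j\le j/2,\tag{9}$$

because $\mathbb B^j$ contains a double cone over $\mathbb B^{j-1}$. A union bound over $j$ directions and $\Delta$ orders gives $N_{n+1}(c)\le TN_n(c)$ for all $n$, outside relative measure $4K^{12}/T$. Taylor's formula bounds the required difference by $(e^{T\|v\|_1}-1)\|X(c)\|\le K^{-7}\|X(c)\|$. □

Let $P$ be a polynomial map of degree at most $K$ from $\mathbb R^j$ to a Euclidean space. Let $s_1(u)\ge\dots\ge s_j(u)$ be the singular values of $DP(u)$, padded with zeros. For $p\le j$, consider the multilinear form

$$X_p(u):(e_1,\dots,e_p,v_1,\dots,v_p)\mapsto\det\big[e_a\cdot DP(u)v_b\big]_{a,b\le p}.$$

It is a polynomial in $u$ of degree at most $K^2$. Its norm, the supremum over real unit vectors, is $\pi_p(u)=s_1(u)\cdots s_p(u)$.

Call $c$ *regular for $P$* if $|c|\le1-4r$ and the conclusion of Lemma 8 holds at $c$ for every $X_p$ and for the Euclidean-valued map $(1,P)$. A uniform point of $\mathbb B^j$ is regular with probability $1-O(K^{-3})$.

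### B.2 Spreading

**Lemma 9 (Spreading).** *Let $c$ be regular for $P$, let $1\le R\le j$, and put $\sigma=s_R(c)$. Then $s_R\le2\sigma$ on $c+r\mathbb B^j$. If $\theta=\sigma r/K^3$ is positive and $t$ is uniform on $\mathbb B^j$, then*

$$\sup_z\;\mathbb E\exp\Big(-\frac{|P(c+rt)-z|^2}{2\theta^2}\Big)\le e^{-R}.$$

*Proof.* On this ball, $|\pi_p(u)-\pi_p(c)|\le K^{-7}\pi_p(c)$ for every $p$. This gives the first claim, including when $\sigma=0$.

Rotate the domain to the right singular vectors of $DP(c)$. Let $Q$ consist of the components of $P$ along the first $R$ left singular vectors. By regularity, the Jacobian determinant of $Q$ in the first $R$ variables is at least $\sigma^R/2$ throughout the ball.

Fix the other variables. By Bézout's theorem, every value of $Q$ has at most $K^R$ non-degenerate preimages. The area formula and (9) bound the expectation by

$$(K/r)^R\cdot K^R\cdot2\sigma^{-R}\,(2\pi\theta^2)^{R/2}=2(\sqrt{2\pi}/K)^R\le e^{-R}.\qquad\square$$

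### B.3 Flattening

We first record a volume estimate. Suppose $\Theta:\mathbb B^j\to\mathbb R^j$ satisfies $|\Theta(u)-u|\le\delta$ and $\|D\Theta-I\|\le\delta$, with $\delta\le1/2$. For uniform $u$,

$$d_{\mathrm{TV}}(\Theta(u),u)\le3j\delta.\tag{10}$$

Indeed, $\Theta$ is injective and maps $(1-\delta)\mathbb B^j$ to a subset of $\mathbb B^j$ of relative volume at least $(1-\delta)^{2j}$. There the density of $\Theta(u)$ is at least $(1+\delta)^{-j}$ times the uniform density.

**Lemma 10 (Flattening).** *Let $P$ have degree at most $K$, let $1\le n<j$, and suppose $s_n\le\sigma$ on $\mathbb B^j$. There is a random holomorphic map $\psi:\mathbb D^{j-n}_3\to\mathbb D^j_1$, defined with probability $1-O(K^{-3})$, such that:*

1. *$|D\psi(t)v|\ge K^{-31}|v|$ for all $t,v$;*
2. *$|P(\psi(t))-P(\psi(0))|\le K^{-28}\sigma$ on $\mathbb D_3^{j-n}$;*
3. *for independent uniform $t\in\mathbb B^{j-n}$, the law of $\psi(t)$ is within $O(K^{-3})$ of uniform on $\mathbb B^j$ in total variation.*

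*Proof.* **1. Straighten the fibres.** Draw $c$ uniformly, and abort unless it is regular. Put $p=\min\{n,\operatorname{rank}DP(c)\}$. Use coordinates $(a,b)\in\mathbb C^p\times\mathbb C^{j-p}$, centred at $c$ and aligned with the right singular vectors. Let $Q$ consist of the components of $P$ along the first $p$ left singular vectors.

On the complex ball of radius $K^{-24}$, regularity gives $|\det\partial_aQ|\ge(1-K^{-7})\pi_p(c)$. Replacing one column by a column of $\partial_bQ$ gives a minor that vanishes at the centre, and so has modulus at most $K^{-7}\pi_p(c)$. By Cramer's rule,

$$\Gamma=-(\partial_aQ)^{-1}\partial_bQ$$

is holomorphic there, with $\|\Gamma\|\le K^{-6}$.

For $|(a,b)|<4r$, solve $\eta'(\tau)=\Gamma(\eta(\tau),\tau b)\,b$ on $[0,1]$ with $\eta(0)=a$. The bound on $\Gamma$ keeps the solution in its domain. Set $\Psi(a,b)=(\eta(1),b)$. This map is holomorphic and satisfies

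$$Q(\Psi(a,b))=Q(a,0),\qquad|\Psi(u)-u|\le K^{-6}|u|.\tag{11}$$

Cauchy's estimate gives $\|D\Psi-I\|\le2K^{-6}$ on $|u|\le2r$. If $p=0$, take $\Psi$ to be the identity and $\pi_0=1$.

**2. Bound the remaining variation.** Differentiating the first identity in (11) shows that $\partial_b\eta(1)=\Gamma\circ\Psi$. For a real unit vector $e$, the derivative $\partial_{b_i}(e\cdot P\circ\Psi)$ is therefore a Schur complement. It equals a value of $X_{p+1}$ on unit vectors divided by $\det\partial_aQ$. By regularity, its modulus is at most $2\pi_{p+1}(c)/\pi_p(c)\le2\sigma$.

**3. Choose a random fibre.** Draw $u$ uniformly from $\mathbb B^j$ and, in these coordinates, put

$$\psi(t)=\Psi\big(ru+K^{-30}(0,t)\big),$$

with $t$ in the last $j-n$ positions. Its image lies within $3r$ of $c$, and hence in $\mathbb D_1^j$. Property 1 follows from the bound on $D\Psi$. Step 2, applied to real and imaginary parts, bounds the variation of $P\circ\psi$ by $12\sqrt K\,K^{-30}\sigma$. This gives property 2.

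For fixed $c$ and $t\in\mathbb B^{j-n}$, the map $u\mapsto\Psi(ru+K^{-30}(0,t))/r$ satisfies the hypotheses of (10) with $\delta=2K^{-5}$. Thus, in the original coordinates, $\psi(t)$ is within $6K^{-4}$ of $c+ru$ in total variation. Applying (10) to translations shows that $c+ru$ is within $3Kr$ of uniform. This proves property 3. □

## C Roughness of Random ReLU Networks

### Proof overview

Second differences of a random ReLU network at step $h$ are typically of size $h^{3/2}$. On disjoint segments they involve different neurons, which gives enough independence to control all lines at once. A smooth curve departs from its tangent only at order $h^2$, so it cannot follow a level set.

**Lemma 11 (No smooth level curves).** *Let $k+1\le K$, $0<\rho\le1/K$ and $m\ge\rho^{-80}$. On $\mathbb R^{k+1}$, let*

$$G(y)=m^{-1/2}\sum_{n\le m}a_n(\omega_n\cdot y+\beta_n)_+,$$

*with all parameters independent and standard Gaussian. With probability at least $1-\rho^2$, the following holds. For every $z\in\mathbb R$ and every $C^2$ curve $\gamma:[-2,2]\to\mathbb R^{k+1}$ with $|\gamma|\le3$, $\rho\le|\gamma'|\le6$ and $|\gamma''|\le6$,*

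$$\Pr_{t\sim\mathrm{Unif}[-1,1]}\big\{|G(\gamma(t))-z|\le\rho^{71}\big\}\le0.84.$$

*Proof.* **1. Bound the Lipschitz constant.** For a class $\mathcal C$ of subsets of $\{1,\dots,m\}$ with VC dimension at most $v\ge1$, and fixed weights $c_n$,

$$\mathbb E_a\sup_{S\in\mathcal C}\Big|\sum_{n\in S}a_nc_n\Big|\le C\sqrt v\,\Big(\sum_nc_n^2\Big)^{1/2}.$$

This is Dudley's bound combined with the VC covering bound (van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). The sets of active neurons have VC dimension at most $K+1$. Applying the bound to each partial derivative gives $\mathbb E\operatorname{Lip}(G)\le CK^{3/2}$. Hence $\operatorname{Lip}(G)\le\rho^{-5}$ except with probability $\rho^3$.

**2. Treat one line.** Put $M=60K$. For $|y|\le3$, $\rho^{40}\le|v|\le\rho^{38}$ and $1\le i\le M$, write $y_i=y+2iv$ and

$$D_i=G(y_i-v)-2G(y_i)+G(y_i+v)=\frac1{\sqrt m}\sum_na_n\big(|\omega_n\cdot v|-|\omega_n\cdot y_i+\beta_n|\big)_+.$$

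Each neuron contributes to at most one $D_i$. Given the hidden parameters, the $D_i$ are thus independent centred Gaussians.

Since $|y_i|\le4$, the events $|\omega_n\cdot v|\ge|v|$ and $|\omega_n\cdot y_i|\le10$ hold together with probability at least $1/4$. The independent bias then gives $|\omega_n\cdot y_i+\beta_n|\le|v|/2$ with probability at least $c|v|$. By Chernoff's bound, all $M$ conditional variances are at least $c|v|^3\ge c\rho^{120}$, except with probability $M\exp(-c\rho^{-40})$. The probability that at least half of the $|D_i|$ are at most $2\rho^{70}$ is therefore at most

$$M\exp(-c\rho^{-40})+2^M(C\rho^{10})^{M/2}\le\rho^{240K}.$$

**3. Treat all lines.** Take a $\rho^{80}$-net of the admissible pairs $(y,v)$, of size at most $\rho^{-200K}$. On the event of Step 1, passing to a net point changes $D_i$ by at most $4(2M+2)\rho^{75}\le\rho^{70}$. With probability at least $1-\rho^2$, every admissible pair therefore has $|D_i|\le\rho^{70}$ for at most half of the indices.

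**4. Pass to curves.** Let $E\subset[-1,1]$ be the set in the statement, and let $p$ be its relative measure. Put $\tau=\rho^{39}$. For $t\in[-1,1]$, the pair $y=\gamma(t)$, $v=\tau\gamma'(t)$ is admissible. For $i\le2M+1$,

$$|G(\gamma(t+i\tau))-G(y+iv)|\le3\rho^{-5}(3M\tau)^2\le\rho^{70}/8.$$

If $t+(2i-1)\tau$, $t+2i\tau$ and $t+(2i+1)\tau$ all lie in $E$, it follows that $|D_i|\le\rho^{70}$. Averaging over $t$ and $i$ gives $1-3(1-p+2M\tau)\le1/2$. Hence $p\le5/6+2M\tau\le0.84$. □

## D Proof of the Depth Obstruction

### Proof overview

We restrict the input to a random slice and discard extremely high frequencies. We then remove the layers in order, using Lemmas 7 and 9 for high frequencies and Lemma 10 for low frequencies. Each step nearly preserves the probability of agreeing with the target. At the end, Lemma 11 bounds that probability.

*Proof of Theorem 1.* Set

$$R=\lceil12\log B\rceil,\quad k=JLR+3,\quad\rho=K^{-120L},\quad\varepsilon=\rho^{72},\quad M_\ell=B(3^kB^6)^\ell.$$

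Let $\Omega$ be the power of two in $[B^{7L}/\varepsilon,\,2B^{7L}/\varepsilon)$. Since $K\le d\le B$, we have $\log(4BM_L\Omega)=O(JL^2\log B)$, with an implied constant independent of the theorem's $C$. For large $C$, therefore,

$$k+1\le K,\qquad m\ge\rho^{-80},\qquad\varepsilon\ge K^{-CL},\qquad4BM_L2^{-K}\le1/\Omega.\tag{12}$$

A holomorphic map bounded by $M$ on $\mathbb D_2$ is within $M2^{-K}$ of its degree-$K$ Taylor polynomial on $\mathbb D_1$. This follows from Cauchy's estimate on complex lines. By (12), every Taylor approximation below has error at most $1/\Omega$.

**1. Choose a slice.** Let $U$ be a uniformly random $d\times(k+1)$ matrix with orthonormal columns. Let $\chi$ be an independent copy of $|x|/\sqrt d$, where $x\sim\nu$. On $\mathbb D_3^k$, define

$$y(t)=\chi\Big(t/6,\ \sqrt{1-t\cdot t/36}\Big),\qquad x(t)=\sqrt d\,Uy(t).$$

For each real $t$, the point $x(t)$ has law $\nu$. Moreover $g(x(t))=G(y(t))$, where $\omega_n=\sqrt d\,U^\top w_n$. For each fixed $U$, this $G$ has the law in Lemma 11.

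Call the slice *good* if $1/2\le\chi\le2$ and $G$ satisfies the conclusion of that lemma. By Markov's inequality and concentration of $\chi$, good slices have probability at least $0.98$, except on a set of networks of probability $100\rho^2\le K^{-L}$.

Fix a network outside this set, any model of budget $B$, and a good slice. On $\mathbb D_3^k$ we have $|y|\le3$ and $1+|x(t)|\le B$. At real points, $|Dy\,v|\ge|v|/12$. It suffices to prove that, for uniform $t\in\mathbb B^k$,

$$\Pr\{|F(x(t))-g(x(t))|\le\varepsilon\}\le0.85,\tag{13}$$

because $0.98\times0.15>1/10$.

**2. Truncate the frequencies.** Obtain $F^\flat$ by deleting all bands above $\Omega$. Let $z_\ell,z_\ell^\flat$ be the hidden states of $F,F^\flat$. Put $\delta_\ell=|z_\ell-z_\ell^\flat|$ and $n_\ell=1+|z_\ell^\flat|$.

Condition on $t$ and on the layers before $\ell$. Under the prior, the Gaussian part of $z_\ell^\flat$ has total variance at most $B^5n_{\ell-1}^2$. By (5) and $\mu(s>\Omega)\le B/\Omega^2$, that of $z_\ell-z_\ell^\flat$ has total variance at most $2B^6(\delta_{\ell-1}+n_{\ell-1}/\Omega)^2$. By (8), except with probability $2L/B^2$,

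$$n_\ell\le B^6n_{\ell-1},\qquad\delta_\ell\le\tfrac12B^6(\delta_{\ell-1}+n_{\ell-1}/\Omega)\qquad\text{for all }\ell.$$

Induction gives $\delta_L\le B^{6L+1}/\Omega\le\varepsilon$.

**3. State the induction.** Put $j_\ell=k-\ell JR$. We construct random holomorphic maps $\varphi_\ell$ and $Z_\ell$ on $\mathbb D_3^{j_\ell}$, allowing the construction to abort. They depend only on the first $\ell$ layers and on auxiliary randomness. The map $\varphi_\ell$ takes values in $\mathbb D_3^k$, the map $Z_\ell$ takes values in the complexified output space of layer $\ell$, and

$$|D\varphi_\ell\,v|\ge K^{-81\ell}|v|,\qquad\sup_{\mathbb D_2}|Z_\ell|\le M_\ell.$$

Let $F^\flat_{>\ell}$ be the composition of the remaining truncated layers. For independent uniform $t\in\mathbb B^{j_\ell}$, define

$$S_\ell=\Pr\big\{\text{no abort, and }|F^\flat_{>\ell}(Z_\ell(t))-G(y(\varphi_\ell(t)))|\le2\varepsilon\big\}.$$

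Start with $\varphi_0(t)=t$ and $Z_0(t)=x(t)$. By Step 2, the probability in (13) is at most $S_0+O(1/K)$. Steps 4–6 will show that

$$S_\ell\ge S_{\ell-1}-O(J/K^2).\tag{14}$$

In those steps, write $Z=Z_{\ell-1}$ and $M=M_{\ell-1}$, and omit the layer index. To *localise* for given polynomials means to draw a uniform centre $c$, abort unless it is regular for all of them, and substitute $c+rt$ for $t$ in all current maps. By (10), localising for $J$ polynomials lowers the success probability by at most $O(JK^{-3})$.

**4. Normalise the kernel inputs.** Localise for the Taylor polynomials of $A_1Z,\dots,A_JZ$. Let $z_i$ be the real value of the $i$-th polynomial at the centre. Regularity gives

$$|A_iZ(t)-z_i|\le\tfrac1{50}\sqrt{1+|z_i|^2}\qquad\text{on }\mathbb D_3.$$

Thus $1+A_iZ\cdot A_iZ$ stays within relative distance $1/20$ of $1+|z_i|^2$, and has a holomorphic square root. For either kernel type, the maps

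$$\alpha_i(t)=\alpha(A_iZ(t)),\qquad E_i(t)=e(A_iZ(t))$$

are consequently holomorphic on $\mathbb D_3$ and bounded by $4BM$.

**5. Replace high frequencies by noise.** Let $P_i$ be the Taylor polynomial of $E_i$. Localise for $P_1,\dots,P_J$. Let $\sigma_i$ be the $R$-th singular value of $DP_i$ at the centre, before substitution, and set

$$\theta_i=\max\{\sigma_ir/K^3,\ 1/\Omega\}.$$

From now on, $P_i,E_i,\alpha_i,Z$ denote the maps after substitution. In particular, $|E_i-P_i|\le\theta_i$ on $\mathbb D_3$.

Let $\Omega_i\le\Omega$ be the power of two in $[1/\theta_i,2/\theta_i)$. Split the truncated process $\tilde\zeta_i$ into its parts with frequencies in $[0,\Omega_i]$ and $(\Omega_i,\Omega]$. If the second part is non-zero, then $\theta_i=\sigma_ir/K^3$. By (6), its correlation between $E_i(t)$ and $E_i(t')$ satisfies

$$\varrho(t,t')^2\le e^4\sum_\pm\exp\Big(-\frac{|P_i(t)\pm P_i(t')|^2}{2\theta_i^2}\Big).$$

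Lemma 9 gives $\mathbb E\varrho^2\le2e^{4-R}$.

Condition on the earlier layers and the auxiliary variables drawn so far, which determine $\Omega_i$. Then condition on all bands except this high part. The index $t$ remains independent and uniform. The success indicator depends on the high part only through its value at $E_i(t)$. By Lemma 7, we may replace that value by a fresh vector

$$\xi_i\sim\mathcal N\big(0,\ \mu_i((\Omega_i,\Omega])\,I\big),$$

independent of $t$ and of the DGP given $\Omega_i$. The average loss is at most $\sqrt B\,(2e^{4-R})^{1/4}\le B^{-2}$. Do this successively for $i=1,\dots,J$. The layer output becomes the holomorphic map

$$WZ(t)+b+Y(t),\qquad Y(t)=\sum_i\alpha_i(t)V_i\big(\tilde\zeta_i^{\le\Omega_i}(E_i(t))+\xi_i\big).\tag{15}$$

**6. Control the low frequencies.** Stack the polynomials as $P=(P_i/\theta_i)_{i\le J}$. By Lemma 9, at each point of the real unit ball, the derivative of each block has norm at most $2K^3$ on a subspace of codimension $R-1$. Intersecting these subspaces shows that $s_{JR}(DP)\le2K^3\sqrt J\le K^4$.

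Apply Lemma 10 with $n=JR$, and compose all maps with the resulting $\psi$. This costs $O(K^{-3})$ in success probability. It defines $\varphi_\ell$, and defines $Z_\ell$ through (15). The derivative bound for $\varphi_\ell$ holds because $r^2K^{-31}=K^{-81}$.

The value $P(\psi(0))$ is real, and $P\circ\psi$ stays within distance one of it. Hence $|\operatorname{Im}E_i\circ\psi|\le2\theta_i\le4/\Omega_i$ on $\mathbb D_3$.

Condition on the earlier layers and all auxiliary variables except the current $\xi_i$. This fixes $\psi$, $\alpha_i$ and $E_i$. Under the prior, $Y\circ\psi$ is then centred Gaussian, and (7) gives

$$\mathbb E_\Pi|Y(\psi(t))|^2\le J(4BM)^2B^2(e^{32}+1)\le B^6M^2.$$

Apply (8) in $L^2(\mathbb D_3)$ with normalised volume, treating the $\xi_i$ as extra variables of zero KL cost. Except with probability $B^{-2}$, the norm of $Y\circ\psi$ is at most $B^5M$; otherwise abort. The sub-mean-value inequality on complex balls of radius one gives $\sup_{\mathbb D_2}|Y\circ\psi|\le3^kB^5M$. Thus $\sup_{\mathbb D_2}|Z_\ell|\le M_\ell$, which completes the induction and proves (14).

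**7. Reduce to a curve.** The final map $Z_L$ is scalar and has three variables. Its Taylor polynomial $P$ is within $1/\Omega\le\varepsilon$ of it on $\mathbb D_1$, and $s_2(DP)=0$. Lemma 10, with $n=2$ and $\sigma=0$, gives a map $\psi$ of one variable along which $P$ equals a real constant $z$.

Put $\gamma=y\circ\varphi_L\circ\psi$. It is holomorphic and bounded by $3$ on the disc of radius $3$, so $|\gamma'|,|\gamma''|\le6$ on $[-2,2]$. Its speed there is at least $K^{-81L-31}/12\ge\rho$. Both $\gamma$ and $z$ are independent of the final uniform index $t$. Since $3\varepsilon\le\rho^{71}$, Lemma 11 gives

$$S_L\le\Pr\{\text{no abort, and }|G(\gamma(t))-z|\le3\varepsilon\}+O(K^{-3})\le0.84+O(K^{-3}).$$

Summing (14) and using $JL\le K$ gives $S_0\le0.84+O(1/K)$. This proves (13). □

## E Proof of the Upper Bound and the Trade-off

### Proof overview

We approximate ReLU using the Newton–Schulz iteration for the sign function (Higham, 2008), and divide the iterations evenly among the layers. Each layer is then a polynomial of moderate degree. A squared-exponential GP with a long length scale realises it by a shift of the mean.

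*Proof of Theorem 2.* **1. Build a polynomial network.** Let $p(s)=(3s-s^3)/2$. It maps $[-2,2]$ into $[-1,1]$, is $5$-Lipschitz there, and preserves $[0,1]$. On $[0,1]$,

$$1-p(s)=(1-s)^2(1+s/2)\le(1-s)^{3/2}.$$

Its $n$-fold iterate satisfies $s(1-p^{\circ n}(s))\le s\exp(-(3/2)^ns)\le(2/3)^n$. By oddness,

$$\big|t(1+p^{\circ n}(t))/2-t_+\big|\le(2/3)^n\qquad(|t|\le1).\tag{16}$$

Put $T=\log^2D$. Let $i$ be the least positive integer with $T(2/3)^{(L-2)i}\le\varepsilon^2/4$. Then $(L-2)i=O(\log D)$ and

$$\Delta_0:=3^i\le3(4T/\varepsilon^2)^{3/(L-2)}\le\Delta.$$

Use hidden coordinates $(t_n,s_n)_{n\le m}$. The first layer sets $t_n=s_n=(w_n\cdot x+\beta_n)/T$. Each of the next $L-2$ layers maps $(t_n,s_n)$ to $(t_n,p^{\circ i}(s_n))$. The last returns

$$\tilde g(x)=\frac{T}{2\sqrt m}\sum_na_nt_n(1+s_n).$$

Whenever all $|t_n|\le1$, (16) and independence of the output weights give $\mathbb E_a|\tilde g(x)-g(x)|^2\le\varepsilon^4/16$.

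**2. Realise the layers with inducing points.** Give every layer the kernel $\kappa(z,z')=\lambda^{-2}\exp(-|z-z'|^2/2\lambda^2)$, where $\lambda=D^{C_0}$ and $C_0$ is a large absolute constant. For a multi-index $\iota$, the function $z^\iota e^{-|z|^2/2\lambda^2}$ has RKHS norm $\lambda^{|\iota|+1}\sqrt{\iota!}$ (Steinwart & Christmann, 2008, Section 4.4). Multiply each polynomial coordinate from Step 1 by this Gaussian factor.

Let $\mathcal A$ be the event that all $|a_n|,|\beta_n|,|w_n|\le D$. It has probability at least $1-\varepsilon^2/2$. The absolute coefficients of $p^{\circ i}$ sum to at most $2^{(\Delta_0-1)/2}$, by induction. On $\mathcal A$, the squared RKHS norms of all coordinates therefore sum to at most $D^{O(\Delta_0)}$.

The function $z^\iota e^{-|z|^2/2\lambda^2}$ is a multiple of $\partial_y^\iota[e^{|y|^2/2\lambda^2}\kappa(z,y)]$ at $y=0$. Finite differences approximate it arbitrarily well in RKHS norm, and hence uniformly. A common set of at most $d+4m\Delta_0$ points suffices for all monomials in one layer. Use these as inducing points, and call the resulting means $h_\ell$.

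Take the variational mean to be the values of $h_\ell$ at these points, and the variational covariance to be the prior covariance. Then $q_*$ is the prior shifted by $h_\ell$ in each layer. Its KL divergence is half the sum of the squared RKHS norms, as required.

**3. Bound the error.** Given its input, each layer adds independent $\mathcal N(0,\lambda^{-2})$ noise to every coordinate of $h_\ell$. Let $\mathcal E$ be the event that $|x|\le D$, all $|w_n\cdot x+\beta_n|\le T$, and all noise coordinates have modulus at most $D/\lambda$. Since $\mathbb E\exp(\pm(w_n\cdot x+\beta_n)/2)\le3$, we have $\Pr(\mathcal E^c)\le D^{O(1)}e^{-T/2}$.

On $\mathcal A\cap\mathcal E$, each layer differs from its polynomial by at most $D^{O(1)}/\lambda$, as long as the hidden coordinates lie in $[-2,2]$. Subsequent layers amplify this by at most $5^{(L-2)i}D^{O(1)}=D^{O(1)}$. These exponents do not depend on $C_0$. For large $C_0$, induction keeps the coordinates in $[-2,2]$ and gives $|F-\tilde g|\le\varepsilon^2/4$.

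The last layer has degree two, so its RKHS norm and supremum are $D^{O(1)}$ on $\mathcal A$. The fourth moment of $\mathbf 1_{\mathcal A}(F-g)$ is thus $D^{O(1)}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $D^{O(1)}e^{-T/4}\le\varepsilon^4/4$ to the mean squared error. Altogether, $\mathbb E_g[\mathbf 1_{\mathcal A}\mathrm{Err}(q_*)]\le\varepsilon^4/2$. Markov's inequality completes the proof. □

*Proof of Corollary 3.* For the upper bound, apply Theorem 2 with $\varepsilon=d^{-a}$ and take a union bound over $L\le\log d$.

For the lower bound, let $C$ be the constant of Theorem 1 and put $c_0=\min\{1,\beta,a/2\}/C$. Define $B$ by $CL^2\log B=d^{c_0/L}/2$. If $B<d$, then $B_L(g)\ge B$ by definition. Otherwise $K\le d^{c_0/L}$, so Theorem 1 applies. It gives $\mathrm{Err}(q)\ge d^{-a}/10>d^{-2a}$ at budget $B$, for large $d$. The failure probabilities sum to at most $\sum_{L\ge1}(\log d)^{-L}$, which tends to zero. □

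## F Proofs for Gaussian Regression

### Proof overview

Comparison with the prior bounds the KL divergence of a fitted posterior, which gives Theorem 4. Proposition 5 combines Theorem 2 with the standard argument for tempered variational posteriors (Alquier & Ridgway, 2020).

*Proof of Theorem 4.* The inequality $\mathcal L(q)\ge\mathcal L(\Pi)$ implies

$$\mathrm{KL}(q\|\Pi)\le\frac1{2\sigma^2}\sum_i\mathbb E_\Pi(y_i-F(x_i))^2.$$

Since $J\le K\le H$, equation (2) gives $\mathbb E_\Pi(1+|f_\ell(z)|^2)\le H^6(1+|z|^2)$. Hence $\mathbb E_\Pi F(x_i)^2\le2H^{6L+2}$ and $\mathrm{KL}(q\|\Pi)\le H^{12L}$. Apply Theorem 1 with $B=H^{12L}$. □

*Proof of Proposition 5.* Put $\delta=F-g$, and define

$$\Lambda(F)=\frac14\sum_i\big(2\xi_i\delta(x_i)-\delta(x_i)^2\big),\qquad I(F)=-\log\int e^{-\delta^2/8}\,d\nu.$$

For every fixed $F$, the expectation of $\exp(\Lambda(F)+NI(F))$ over the data is one. Donsker–Varadhan and Jensen's inequality give

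$$N\,\mathbb E\,\mathbb E_{\hat q}I\le\mathbb E\big[\mathrm{KL}(\hat q\|\Pi)-\mathbb E_{\hat q}\Lambda\big].$$

The bracket equals $-\mathcal L(\hat q)$ up to a term depending only on the data. Comparing with $q_*$ bounds the right side by $1+\mathrm{KL}(q_*\|\Pi)+N\varepsilon^2/4$. At $L=\lfloor\log D\rfloor$ we have $\Delta=O(1)$, so $\mathrm{KL}(q_*\|\Pi)\le D^{O(1)}$. Finally,

$$I(F)\ge\int(1-e^{-\delta^2/8})\,d\nu\ge\frac19\int\min\{\delta^2,1\}\,d\nu.\qquad\square$$
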